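# Sharp sample complexity bounds for testing weak stochastic transitivity

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how many duels are needed to decide whether the pairwise preferences among $m$ arms are weakly stochastically transitive. The upper and lower bounds of Haddenhorst, Bengs and Hüllermeier (2021) differ by a factor of order $\ln m$. When a lower bound $h$ on the gaps is known, we determine the minimax sample complexity together with its exact leading constant, also for error probabilities that do not vanish. When nothing is known about the gaps, we give a single test that is minimax optimal for every profile of gaps and under both hypotheses, up to universal constants and one additive iterated-logarithm term. This term cannot be removed. If all gaps exceed $h$, the test needs $O(h^{-2}(m^2\ln\beta^{-1}+\ln\alpha^{-1}+\ln\ln h^{-1}))$ duels in expectation, where $\alpha$ and $\beta$ bound its type I and type II errors.

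**Keywords** Dueling bandits · Stochastic transitivity · Sequential testing · Gap entropy

## 1 Introduction

In a dueling bandits problem, a learner repeatedly selects two arms and sees which one wins a noisy comparison. A ranking that agrees with all pairwise majorities exists exactly when the winning probabilities satisfy weak stochastic transitivity (WST). Ranking algorithms usually take this property for granted.

Haddenhorst, Bengs and Hüllermeier (2021), henceforth HBH, asked how expensive it is to test WST. Suppose that all winning probabilities differ from $1/2$ by more than $h$, and that both errors must be at most $\gamma$. They proved that $\Omega(m^2h^{-2}\ln\gamma^{-1})$ duels are necessary and $O(m^2h^{-2}\ln(m/\gamma))$ are sufficient. For unknown gaps $h_{i,j}$, their upper bound contains a term $h_{i,j}^{-2}\ln\ln h_{i,j}^{-1}$ for every pair.

We sharpen both results in the active scenario, where the test chooses its duels.

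- For *known* $h\le1/4$ and $\gamma\le 1/3$, the minimax sample complexity is $(1+O(\ln^2m/m))\lfloor(m-1)^2/2\rfloor\,\kappa$, with an explicit $\kappa$. The error term is uniform in $h$ and $\gamma$ (Corollary 6.2).
- For *unknown* gaps, one test matches a new lower bound for every profile of gaps, and pays the iterated logarithm for one pair only (Theorems 5.2 and 7.3). It does not need to identify the ranking, which can be arbitrarily more expensive.

After related work (Sect. 2) and notation (Sects. 3 and 4), we state the lower bounds (Sect. 5) and present the two tests (Sects. 6 and 7). The appendices contain all proofs.

## 2 Related work

The closest work is HBH. The problem is also treated in the thesis of Haddenhorst (2023), whose full text we could not consult. Degenne and Koolen (2019) give optimal rates for a fixed instance as the errors tend to zero. Toyoda (2026) studies a likelihood-ratio test of WST for given data.

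For known $h$, the mere order $m^2h^{-2}\ln\gamma^{-1}$ can be obtained by combining sorting with the noisy AND algorithm of Feige et al. (1994), and we do not claim it as new. Exact constants for noisy OR and threshold functions are known for vanishing error (Zhu et al. 2023; Gu et al. 2025). Our first test uses Wald's (1945) random walk with unequal boundaries, as do Gu et al.

Gap entropy was introduced for best-arm identification by Chen and Li (2016). After progress by Chen et al. (2017), their conjectures were proved by Aronow et al. (2026) and Yao et al. (2026). We borrow three ideas from these papers: growing budgets, error levels proportional to a share of the budget, and bounds on simultaneous premature eliminations. Lemma B.1 adapts the common-reference-law argument of the two 2026 papers. Li and Cheung (2026) decide whether some arm exceeds a threshold, optimally up to polylogarithmic factors. These results do not cover WST, where the orientation to be verified is unknown and some pairs must be left unresolved.

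Our triangle elimination is a sampling version of the local-ratio method of Bar-Yehuda and Even (1985). Searching first and verifying afterwards follows Karnin (2016). Checks with slowly decreasing thresholds appear in Grossman and Moshkovitz (2016).

## 3 Theoretical background

Throughout, $m\ge3$, and $c,C$ denote positive universal constants that may change between occurrences.

### 3.1 Dueling bandits

An instance is a matrix $\mathbf Q=(q_{i,j})\in[0,1]^{m\times m}$ with $q_{j,i}=1-q_{i,j}$. Arm $i$ wins a duel against $j$ with probability $q_{i,j}$, independently of the past.

An *arc* $a=(i,j)$, $i\ne j$, has *margin* $\mu_a=q_{i,j}-1/2$. Its *empirical margin* in a sample is the fraction of wins of $i$, minus $1/2$. The arc is *true* if $\mu_a>0$ and *false* if $\mu_a<0$. Its *gap*, which is also the gap of the pair $e=\{i,j\}$, is $h_a=h_e=|\mu_a|$. Let $\mathcal Q_m^h$ be the set of instances all of whose gaps exceed $h$.

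A *triangle* is a set of arcs $\{(i,j),(j,k),(k,i)\}$. A *violation* is a triangle of true arcs. An instance in $\mathcal Q_m^0$ is WST if and only if it has no violation. When analyzing a WST instance, we number the arms so that $(i,j)$ is true for $i<j$, and call the pairs $\{i,i+1\}$ *adjacent*.

### 3.2 Gap entropy

A *profile* $\Gamma$ is a finite nonempty multiset in $(0,1/2]$. The *scale* of $g$ is $r(g)=\lceil\log_2(1/g)\rceil$. Put
$$H=\sum_{g\in\Gamma}g^{-2},\qquad W=\max_{g\in\Gamma}g^{-2},\qquad p_r=\frac1H\sum_{g\in\Gamma:\,r(g)=r}g^{-2},$$
$$\mathrm{Ent}=\sum_r p_r\ln(1/p_r),\qquad \Psi_L(\Gamma)=H\,(L+\mathrm{Ent}).$$
We write $H(\Gamma)$ and $W(\Gamma)$ when the profile needs to be named.

## 4 The testing problem and its complexity terms

Following HBH, a possibly randomized algorithm *solves* $\mathcal P^{m,h,\alpha,\beta}$ if:

- its number $T$ of duels is almost surely finite on $\mathcal Q_m^0$;
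- it rejects each WST instance in $\mathcal Q_m^h$ with probability at most $\alpha$;
- it accepts each other instance in $\mathcal Q_m^h$ with probability at most $\beta$.

For $h\in(0,1/2)$, let $V(m,h,\alpha,\beta)$ be the infimum of $\sup_{\mathbf Q\in\mathcal Q_m^h}\mathbb E_{\mathbf Q}T$ over all solutions. Put $\rho=(1-2h)/(1+2h)$. Let $\psi:(0,\infty)\to\mathbb R$ interpolate the values $\psi(\rho^k)=k$, $k\in\mathbb Z$, linearly. Define
$$N_m=\binom m2-\Big\lfloor\frac m2\Big\rfloor=\Big\lfloor\frac{(m-1)^2}2\Big\rfloor,\qquad \kappa=\frac{1-\alpha}{2h}\,\psi\Big(\frac\beta{1-\alpha}\Big).$$
For $\alpha+\beta<1$ and $h\to0$, we have $\kappa\sim(1-\alpha)\ln\frac{1-\alpha}{\beta}\big/(8h^2)$.

**Definition 4.1** The *relevant profile* $\Gamma(\mathbf Q)$ of $\mathbf Q\in\mathcal Q_m^0$ is defined as follows.

(i) Let $\mathbf Q$ be WST. All non-adjacent pairs are *essential*. For each $i\le m-2$, so is whichever of $\{i,i+1\}$ and $\{i+1,i+2\}$ has the larger gap, with ties going to the first. Then $\Gamma(\mathbf Q)$ lists the gaps of the essential pairs.

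(ii) Otherwise, let $g(\mathbf Q)$ be the largest $g$ such that some violation has all margins at least $g$. Then $\Gamma(\mathbf Q)$ lists $\max\{h_e,g(\mathbf Q)\}$ for all pairs $e$.

For a profile $\Gamma$ with $\binom m2$ elements, let $\mathcal Q_m[\Gamma]$ consist of the instances whose sorted gaps are entrywise at least the sorted elements of $\Gamma$. A constant profile gives the closure of a class $\mathcal Q_m^h$.

## 5 Lower bounds for online testing of WST

**Theorem 5.1** *For $h\in(0,1/2)$ and $\alpha,\beta>0$ with $\alpha+\beta<1$,*
$$V(m,h,\alpha,\beta)\ge N_m\kappa-\frac1{8h^2}.$$

The proof applies Jensen's inequality conditionally on acceptance and uses that likelihood ratios lie on a geometric grid. The next result covers unequal gaps.

**Theorem 5.2** *Let $h\in[0,1/4)$ and $\alpha,\beta\in(0,1/10]$. Every solution to $\mathcal P^{m,h,\alpha,\beta}$ satisfies the following.*

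*(a) For every WST instance $\mathbf Q\in\mathcal Q_m^h$, we have $\mathbb E_{\mathbf Q}T\ge H(\Gamma(\mathbf Q))\ln(1/\beta)/88$.*

*(b) For every profile $\Gamma$ with $\binom m2$ elements and $h<\min\Gamma\le1/4$,*
$$\sup_{\substack{\mathbf Q\in\mathcal Q_m[\Gamma]\\ \text{WST}}}\mathbb E_{\mathbf Q}T\ge c\,\Psi_{\ln(1/\beta)}(\Gamma),\qquad \sup_{\substack{\mathbf Q\in\mathcal Q_m[\Gamma]\\ \text{not WST}}}\mathbb E_{\mathbf Q}T\ge c\Big(\Psi_1(\Gamma)+W(\Gamma)\ln\frac1\alpha\Big).$$

## 6 Online testing of WST with a known noise level

Put $\varepsilon=\alpha/(m^2\ln(e/\beta))$, $\omega=1-\alpha+2\varepsilon$ and $D=\lceil\log_\rho(\varepsilon/m^2)\rceil$.

**Algorithm 1**

1. With probability $1-\omega$, reject immediately.
2. Order the arms by merge sort, deciding each comparison by the majority of $\lceil\ln(m^2/\varepsilon)/(2h^2)\rceil$ duels.
3. List the $N_m$ arcs from earlier to later arms, omitting those at positions $(1,2),(3,4),\dots$
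4. Let $x=\psi(\beta/\omega)$. Draw $K\in\{\lfloor x\rfloor,\lfloor x\rfloor+1\}$ with mean $x$.
5. Duel each listed arc in turn until its wins minus its losses equal $K$ or $-D$. Reject as soon as an arc reaches $-D$. Accept if none does.

**Theorem 6.1** *Under the assumptions of Theorem 5.1, Algorithm 1 solves $\mathcal P^{m,h,\alpha,\beta}$, and on every $\mathbf Q\in\mathcal Q_m^h$,*
$$\mathbb E_{\mathbf Q}T\le N_m\kappa+C\,\frac{m\ln m}{h^2}\,\ln\frac{m\ln(e/\beta)}\alpha .$$

For $\alpha=\beta=\gamma\le1/3$ and $h\le1/4$, we have $\kappa\ge ch^{-2}\ln(1/\gamma)$. Theorems 5.1 and 6.1 therefore give the exact leading constant.

**Corollary 6.2** *Uniformly in $h\in(0,1/4]$ and $\gamma\in(0,1/3]$,*
$$V(m,h,\gamma,\gamma)=\Big(1+O\Big(\frac{\ln^2m}m\Big)\Big)\Big\lfloor\frac{(m-1)^2}2\Big\rfloor\,\frac{1-\gamma}{2h}\,\psi\Big(\frac\gamma{1-\gamma}\Big).$$

## 7 Adaptive online WST testing

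We now assume no knowledge of the gaps. One subroutine collects evidence for WST, and another searches for a violation.

### 7.1 Sampling in batches

Both subroutines use the following scheme, with a budget $B\in\mathbb N$, a parameter $\delta\le1/16$ and at most $3B$ duels.

Each arc has its own batches of scales $s=1,2,\dots$, used in this order. A batch is *opened* by its first duel and may be interrupted and resumed. The $j$-th batch of scale $s$ to be opened in the current call, counted over all arcs, has *level* and *size*
$$\delta_{s,j}=\delta\min\Big\{1,\frac{j4^s}{15B}\Big\},\qquad n_{s,j}=\big\lceil8\cdot4^s\ln(2/\delta_{s,j})\big\rceil .$$
Unspecified choices below are made by any fixed rule.

### 7.2 Eliminating triangles

**Algorithm 2: Race$(B,\delta)$**

Start with all $m(m-1)$ arcs. While a triangle remains, perform the following step, at most $B$ times.

> Choose a remaining triangle and add one duel to the current batch of each of its arcs. Delete every arc that completes a batch of scale $s$ with empirical margin at most $-\frac34 2^{-s}$.

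The race *succeeds* if no triangle remains.

Under WST, each step can be charged to an essential pair. Otherwise, only the three arcs of one violation need protection, so no union bound over all pairs arises.

**Lemma 7.1** *Let $\mathbf Q\in\mathcal Q_m^0$, and let $H,W,\mathrm{Ent}$ refer to $\Gamma(\mathbf Q)$.*

*(a) If $\mathbf Q$ is not WST, the race succeeds with probability at most $3\delta$.*

*(b) If $\mathbf Q$ is WST and $B\ge H$, it fails with probability at most $C\frac HB\big(\ln\frac1\delta+\mathrm{Ent}+\ln\frac BH\big)$.*

*(c) If $\mathbf Q$ is WST, $B\le H/15$ and $\delta\le e^{-60}$, it succeeds with probability at most $\delta^{H/(20W)}$.*

### 7.3 Finding a violation

**Algorithm 3: Find$(B)$**

1. *Screening*, with batch parameters $B$ and $\delta=1/100$. For $s=1,2,\dots$ and every undecided pair $i<j$, run batch $s$ of $(i,j)$. If its empirical margin has absolute value at least $\frac342^{-s}$, the pair is decided: keep the direction that won and label it $s$. Stop when all pairs are decided or $3B$ duels have been made.
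2. A kept arc with label $s$ faces *checks* $k=1,2,\dots$, whose duels are supplied in step 3. Check $k$ consists of $2^{15}k^54^s$ fresh duels. It discards the arc if their empirical margin is below $\theta_k=2^{-s-3}(1+1/k)$.
3. Draw $u$ uniformly from $\{1,\dots,B\}$. In each of $u$ steps, choose a triangle of kept arcs whose largest label is minimal, and add one duel to the current check of each of its arcs. Return the triangle of step $u$, or nothing if the triangles run out.

**Lemma 7.2** *Let $\mathbf Q\in\mathcal Q_m^0$ violate WST, and let $B\ge C\Psi_1(\Gamma(\mathbf Q))$. With probability at least $7/8$, Find$(B)$ returns a triangle all of whose margins are at least $g(\mathbf Q)/16$.*

### 7.4 Instance-wise upper bounds

Doubling $B$ and spending error $\beta/t^2$ on the $t$-th budget would cost $H\ln\ln H$. We avoid this by spending error only after a successful rehearsal.

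**Algorithm 4**

Set $\ell=1$. For stages $t=1,2,\dots$, with $B=2^t$ and fresh duels in every call:

1. Run Find$(B)$. If it returns a triangle, duel each of its arcs $B$ more times. Reject if all three empirical margins exceed $\sqrt{\ln(2t^2/\alpha)/(2B)}$.
2. Run Race$(B,\beta2^{-\ell-3})$ as a rehearsal.
3. If the rehearsal succeeded, repeat the race with the same parameters and then increase $\ell$ by one. Accept if this second race succeeded.

**Theorem 7.3** *For $\alpha,\beta\in(0,1/10]$, Algorithm 4 solves $\mathcal P^{m,0,\alpha,\beta}$. For every $\mathbf Q\in\mathcal Q_m^0$, with $\Gamma=\Gamma(\mathbf Q)$ and $W=W(\Gamma)$,*
$$\mathbb E_{\mathbf Q}T\le C\,W\ln\ln W+C\begin{cases}\Psi_{\ln(1/\beta)}(\Gamma)&\text{if }\mathbf Q\text{ is WST},\\ \Psi_1(\Gamma)+W\ln(1/\alpha)&\text{otherwise.}\end{cases}$$
*The same bounds hold for every profile $\Gamma$ with $\mathbf Q\in\mathcal Q_m[\Gamma]$.*

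Apart from $W\ln\ln W$, these are the lower bounds of Theorem 5.2(b). Under WST, the bound stays bounded as the pairs $\{1,2\},\{3,4\},\dots$ approach ties, whereas the cost of identifying the ranking diverges. Constant profiles give the following.

**Corollary 7.4** *Simultaneously for all $h\in(0,1/4)$, Algorithm 4 satisfies*
$$\sup_{\mathbf Q\in\mathcal Q_m^h}\mathbb E_{\mathbf Q}T\le\frac C{h^2}\Big(m^2\ln\frac1\beta+\ln\frac1\alpha+\ln\ln\frac1h\Big).$$

The first two terms are necessary by Theorem 5.2(b). For the third, HBH (Theorem 6.2(b)) deduce from Farrell (1964) that every solution to $\mathcal P^{m,0,\alpha,\beta}$ has
$$\limsup_{h\to0}\ \sup_{\mathbf Q\in\mathcal Q_m^h}\frac{\mathbb E_{\mathbf Q}T}{h^{-2}\ln\ln h^{-1}}>0 .$$

**Remark 7.5** Two statements of HBH need adjusting, and we use neither. Their Theorem 6.1 bounds the cost on WST instances from below in terms of $\min\{\alpha,\beta\}$. It should be read with $\beta$, since our upper bound on these instances does not depend on $\alpha$. Their Sect. 8.1 gives $\binom m2-\lfloor\frac{m+1}3\rfloor$ as the fewest arcs that force acyclicity, but $N_m$ arcs suffice. For $m=4$, take the four arcs from $\{1,2\}$ to $\{3,4\}$.

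## 8 Conclusion

We determined the leading constant of active WST testing for a known noise level. For unknown gaps, we obtained optimal rates for every profile, up to one additive adaptation term. The term $H\ln(1/\beta)$ is necessary on each WST instance. The entropy term and the bound under violations are shown to be necessary only in the worst case over a profile class. We did not optimize the constants of Algorithm 4, and we do not address the passive scenario of HBH.

## Appendix A: Auxiliary facts

Gibbs' inequality states that, for nonnegative weights with $\sum_s\pi_s\le1$,
$$H\cdot\mathrm{Ent}\le\sum_{g\in\Gamma}g^{-2}\ln(1/\pi_{r(g)}).\tag{1}$$
The smoothed weights $\tilde p_s=\frac13\sum_rp_r2^{-|s-r|}$ sum to at most one. For all $r,s$ they satisfy
$$\ln(1/\tilde p_s)\le\ln(3/p_r)+|s-r|.\tag{2}$$

**Lemma A.1** *(a) Let $\varphi:\Gamma'\to\Gamma$ be at most $k$-to-one, with $\varphi(g)\le g$. Then $\Psi_L(\Gamma')\le Ck\Psi_L(\Gamma)$ for $L\ge1$.*

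*(b) $\Psi_1(\Gamma\cup\{g\})\le2(\Psi_1(\Gamma)+g^{-2})$.*

*Proof.* (a) Apply (1) to $\Gamma'$ with the smoothed weights of $\Gamma$. Put $d=r(\varphi(g))-r(g)\ge0$. Then $g^{-2}\le4^{1-d}\varphi(g)^{-2}$. By (2), the contribution of $g$ is at most $C\varphi(g)^{-2}(L+\ln(1/p_{r(\varphi(g))}))$. Now sum over $g$.

(b) Apply (1) with the average of $p$ and the point mass at $r(g)$. ∎

Let $T_e$ count the duels of the pair $e$, and let $\mathrm{kl}$ be the Bernoulli relative entropy. Suppose an algorithm stops almost surely on $\mathbf Q$ and $\mathbf Q'$, and let $A$ be an event determined by its run. The chain rule and data processing give (Kaufmann et al. 2016, Lemma 1)
$$\sum_e\mathbb E_{\mathbf Q}[T_e]\,\mathrm{kl}(q_e,q'_e)\ge\mathrm{kl}\big(\mathbb P_{\mathbf Q}(A),\mathbb P_{\mathbf Q'}(A)\big).\tag{3}$$
By joint convexity of $\mathrm{kl}$, this remains true when the left side and both probabilities are averaged over a random choice of $(\mathbf Q,\mathbf Q',A)$.

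We use $\mathrm{kl}(x,y)\ge x\ln(1/y)-\ln2$. For $x\ge0.9$ and $y\le\gamma\le0.1$, this is at least $\frac12\ln(1/\gamma)$. From $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$ and monotonicity we also get
$$\mathrm{kl}(\tfrac12+g,\tfrac12-g_0)\le22g^2,\qquad\mathrm{kl}(\tfrac12+g,\tfrac12+g')\le4g^2\tag{4}$$
for $0\le g_0\le\min\{g,1/4\}$ and $0\le g'\le g$.

Finally, for $x\ge W\ge4$, the inequality $\ln x\le(x/W)\ln W$ gives
$$\ln\ln x\le\ln\ln W+\ln(x/W).\tag{5}$$

## Appendix B: Proofs for Sect. 5

*Proof of Theorem 5.1.* Fix $g\in(h,1/2)$. In this proof, form $\rho,\psi,\kappa$ with $g$ in place of $h$. Let $q_{i,j}=1/2+g$ for $i<j$, and consider a solution with $\mathbb ET<\infty$ on this instance.

A *block* is either one non-adjacent pair, or the two pairs $\{2i-1,2i\},\{2i,2i+1\}$ with $2i+1\le m$. There are $\binom{m-1}2+\lfloor\frac{m-1}2\rfloor=N_m$ blocks, and they are disjoint. Reversing the pairs of any one block creates a violation.

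Let $S_b$ be the number of duels in block $b$ won by the smaller index, minus the number won by the larger index. The likelihood ratio of the instance with $b$ reversed is $\rho^{S_b}$. Let $A$ be the event of acceptance, and let $P=\mathbb P(A)\ge1-\alpha$. The function $f=\psi^{-1}$ is convex and decreasing, and $f(k)=\rho^k$ for integers $k$. Hence
$$\beta\ge\mathbb E[\mathbf 1_A\rho^{S_b}]\ge P\,f(\mathbb E[S_b\mid A]),$$
and so
$$\mathbb E[S_b\mathbf 1_A]\ge P\,\psi(\beta/P)\ge(1-\alpha)\,\psi\Big(\frac\beta{1-\alpha}\Big)=2g\kappa .$$

Put $S=\sum_bS_b$. Reversing all blocks shows that $\mathbb E\rho^S\le1$, so $\mathbb P(S\le-k)\le\rho^k$. Consequently $\mathbb E[S\mathbf 1_{A^c}]\ge-\rho/(1-\rho)\ge-1/(4g)$. By Wald's identity,
$$2g\,\mathbb ET\ge\mathbb ES\ge2gN_m\kappa-\frac1{4g}.$$
Since $\kappa$ is continuous in $g$, letting $g\downarrow h$ proves the claim. ∎

*Proof of Theorem 5.2(a).* Let $g_0>h$ be the minimum of $1/4$ and all gaps. If $e$ is non-adjacent, reverse it. If $e$ is an essential adjacent pair, reverse two consecutive pairs from which it was selected in Definition 4.1. Both have gap at most $h_e$.

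Give the reversed pairs gap $g_0$. The new instance lies in $\mathcal Q_m^h$ and violates WST. By (3) and (4), these pairs receive at least $\ln(1/\beta)/(44h_e^2)$ duels in expectation under $\mathbf Q$. Sum over the essential pairs $e$, noting that no pair is counted more than twice. ∎

For part (b), fix a profile $\Gamma'$ with $\binom{m-1}2$ elements and $0<g_0\le\min\{1/4,\min\Gamma'\}$. An *arrangement* is a WST instance with ranking $1,\dots,m$, gap $1/2$ on adjacent pairs, and $\Gamma'$ assigned bijectively to the other pairs. A *perturbation* arises from an arrangement by reversing one non-adjacent pair and setting its gap to $g_0$.

**Lemma B.1** *Suppose an algorithm stops almost surely on all these instances. Suppose it accepts each arrangement with probability at least $3/4$, and each perturbation with probability at most $1/4$. Then $\mathbb ET\ge c\Psi_1(\Gamma')$ for a uniformly random arrangement.*

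*Proof.* Assume $\mathbb ET<\infty$. Treat the elements of $\Gamma'$ as distinct tokens $x$ with values $g_x$. Let $T_x$ count the duels of the pair carrying $x$. Put $z_x=g_x^2\,\mathbb ET_x$ and $c_1=1/704$.

Interrupt the algorithm just before $T_x$ would exceed $c_1g_x^{-2}$, and compare with the perturbation at $x$. The left side of (3) is at most $22c_1=1/32$. Pinsker's inequality gives $\mathbb P(\text{accept},\,T_x\le c_1g_x^{-2})\le1/4+1/8$. Thus $z_x\ge3c_1/8$, and Markov's inequality yields
$$\mathbb P\big(\text{accept},\ c_1g_x^{-2}<T_x\le8z_xg_x^{-2}\big)\ge1/4.\tag{6}$$

In each occupied scale $r$, choose a token $x_r$ minimizing $z_x$. Fix $z\ge1$ and suppose that $R=\{r:z_{x_r}\le z\}$ is nonempty. Put $y=x_{\min R}$.

For $r\in R$, modify the random arrangement as follows. Reverse the pair of $x_r$ and give it gap $g_0$. If $y\ne x_r$, also give the pair of $y$ the gap $g_{x_r}\le g_y$. The result has one uniformly placed reversed pair, with $\Gamma'\setminus\{g_y\}$ arranged uniformly on the other non-adjacent pairs. Its law $\mathbb P^\circ$ therefore does not depend on $r$.

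Let $T^\circ$ count the duels of the reversed pair. By (4), the left side of (3) is at most $26z$. Together with (6), this gives
$$\mathbb P^\circ\big(c_14^{r-1}<T^\circ\le8z4^r\big)\ge e^{-104z}/16\qquad(r\in R).$$
Each number belongs to at most $1+\log_4(32z/c_1)$ of these intervals. Hence $|R|\le e^{Cz}$.

Combined with $z_x\ge3c_1/8$, this shows that the $k$-th smallest of the numbers $z_{x_r}$ is at least $c(1+\ln(2k^2))$. Give the corresponding scale the weight $1/(2k^2)$ in (1). Then $\mathbb ET\ge\sum_xz_xg_x^{-2}\ge c\Psi_1(\Gamma')$. ∎

*Proof of Theorem 5.2(b).* Write $\Gamma$ as $g_1\le\dots\le g_n$, and put $n'=\binom{m-1}2\ge n/3$. Take $\Gamma'=\{g_2,\dots,g_{n'+1}\}$ and $g_0=g_1$. All arrangements and perturbations lie in $\mathcal Q_m[\Gamma]\subseteq\mathcal Q_m^h$. There is an at most three-to-one map from $\Gamma\setminus\{g_1\}$ to $\Gamma'$ that increases no value. Lemma A.1 thus gives
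$$\Psi_1(\Gamma)\le C\big(\Psi_1(\Gamma')+W(\Gamma)\big).\tag{7}$$

The first supremum is at least $c\Psi_1(\Gamma')$ by Lemma B.1. Apply part (a) with $g_1,\dots,g_{n'}$ on the non-adjacent pairs and $1/2$ elsewhere. This shows that the supremum is also at least $cH(\Gamma)\ln(1/\beta)$. Since $H\ge W$, the first claim follows from (7).

Let $M<\infty$ be the second supremum. Run the algorithm for at most $8M$ duels, and accept unless it has rejected. This accepts arrangements with probability at least $0.9$, and perturbations with probability at most $\beta+1/8<1/4$. Lemma B.1 gives $8M\ge c\Psi_1(\Gamma')$.

Finally, compare a perturbation with the WST instance obtained by turning its reversed pair back, keeping the gap $g_1$. For the original algorithm, (3) and (4) give $22g_1^2M\ge\frac12\ln(1/\alpha)$. Now (7) proves the second claim. ∎

## Appendix C: Proof of Theorem 6.1

Each walk stops almost surely on every instance. On $\mathcal Q_m^h$, the gambler's ruin bound shows that a true arc reaches $-D$ with probability at most $\rho^D$. Likewise, a false arc reaches $K$ with probability at most $\rho^K$.

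*Errors.* Under WST, Hoeffding's inequality shows that sorting fails with probability at most $\varepsilon$. The rejection probability is thus at most $1-\omega+\varepsilon+N_m\rho^D\le\alpha$.

If all listed arcs are true, the instance is WST, however the omitted pairs are oriented. On any other instance the list therefore contains a false arc. The acceptance probability is then at most $\omega\,\mathbb E\rho^K=\omega\,\psi^{-1}(x)=\beta$.

*Cost.* Condition on $K$ and the list. By Wald's identity, examining a true arc takes at most $K/(2h)$ duels in expectation. Examining a false arc takes at most $D/(2h)$ times the probability that it ends at $-D$. At most one examined arc ends there. Step 5 therefore contributes at most
$$\frac{N_m\,\omega\,\psi(\beta/\omega)}{2h}+\frac D{2h}.$$

Note that $\ln(1/\rho)\ge4h$. On $[1-\alpha,1]$, the function $v\mapsto v\psi(\beta/v)$ is piecewise linear. With $y=\beta/v$, its slope is
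$$\psi(y)-y\psi'(y)\le1+\frac{\ln(1/\beta)}{4h}+\frac1{1-\rho}\le\frac{\ln(e/\beta)}h .$$
Since $\omega-(1-\alpha)=2\varepsilon$, the first term of the cost is at most $N_m\kappa+h^{-2}$. The second term and the at most $m\lceil\log_2m\rceil$ sorting comparisons together cost $O(h^{-2}m\ln m\,\ln(m^2/\varepsilon))$. ∎

## Appendix D: Proofs for Sect. 7

### D.1 Properties of the batches

Consider one race or one screening. For the analysis, draw all outcomes of a batch when it is opened, and reveal them to the algorithm as it requests them. A batch of scale $s$ is *inaccurate* if its empirical margin differs from the margin by at least $2^{-s}/4$.

Order the batches by opening time. The earlier batches determine the arc, scale and level of the next one. By Hoeffding's inequality, its conditional probability of being inaccurate is at most its level. In particular, $k$ specified batches of one arc are all opened and inaccurate with probability at most $\delta^k$.

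Let $J_s$ be the number of opened batches of scale $s$. A batch of scale $1$ uses at least one duel. A batch of scale $s\ge2$ follows a completed batch of the same arc of size at least $4^s$. Therefore
$$\sum_sJ_s4^s\le4\cdot3B+3B=15B.\tag{8}$$
It follows that the levels assigned to any one arc sum to at most $\delta$, on every sample path.

Let $Y_a$ indicate that some batch of $a$ is inaccurate. For constants $\lambda_a\ge0$,
$$\mathbb P(Y_a=1)\le\delta,\qquad\mathbb E\exp\Big(\sum_a\lambda_aY_a\Big)\le\exp\Big(\delta\sum_a(e^{\lambda_a}-1)\Big).\tag{9}$$
The first bound follows by summing conditional probabilities. The second holds because the running product of $\exp\big(\lambda_a\mathbf 1\{\text{inaccurate}\}-\text{level}\cdot(e^{\lambda_a}-1)\big)$ over the batches is a supermartingale.

**Lemma D.1** *Let $\Gamma$ be a profile with $H\le B$. Consider a random collection of opened batches, $K_s$ of which have scale $s$. If $\mathbb EK_s\le\sum_{g\in\Gamma}16^{-(s-r(g))^+}$ for all $s$, then their total size $Z$ satisfies*
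$$\mathbb EZ\le CH\big(\ln(1/\delta)+\mathrm{Ent}+\ln(B/H)\big).$$

*Proof.* Put $X_s=K_s4^s$, which is at most $15B$ by (8). The $k$-th batch of scale $s$ in the collection has index $j\ge k$. Its size is therefore at most $9\cdot4^s\ln(30B/(\delta k4^s))$. Using $K!\ge(K/e)^K$ and then $x\ln(y/x)\le y$, we obtain
$$Z\le9\sum_sX_s\ln\frac{30eB}{\delta X_s}\le9\sum_sX_s\ln\frac{30eB}{\delta\tilde p_sH}+9H .$$
By assumption, $\mathbb EX_s\le4\sum_gg^{-2}4^{-|s-r(g)|}$. Take expectations, apply (2) with $r=r(g)$, and sum over $s$. ∎

### D.2 Proof of Lemma 7.1

An accurate batch of scale $s$ deletes $a$ if $\mu_a\le-2^{-s}$, and only if $\mu_a<-2^{-s-1}$.

(a) Fix a violation. Success requires deleting one of its three true arcs, which requires an inaccurate batch. Apply (9).

(b) Let $F$ be the set of false arcs of essential pairs. A triangle on $i<j<k$ contains either $(k,i)$, or both $(j,i)$ and $(k,j)$. In both cases it meets $F$, by Definition 4.1. If the race fails, the opened batches of $F$ therefore have total size at least $B$.

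An arc $a\in F$ opens a scale $s>r(h_a)$ only if its batches $r(h_a),\dots,s-1$ were all inaccurate. Lemma D.1 thus applies with $\Gamma(\mathbf Q)$, and Markov's inequality gives the claim.

(c) Assign a triangle $\Delta_e$ to each essential pair $e$.

- If $e=\{i,j\}$ with $j\ge i+2$, take $\{(i,k),(k,j),(j,i)\}$ with $k=\lfloor(i+j)/2\rfloor$.
- If $e$ is adjacent, choose an index $i$ that selects it in Definition 4.1, and take $\{(i,i+2),(i+2,i+1),(i+1,i)\}$.

Every false arc of $\Delta_e$ has gap at most $h_e$. A false arc lies in at most two of these triangles. A true arc lies in at most five: twice as $(i,k)$, twice as $(k,j)$, and once as $(i,i+2)$.

Put $v_a=\max\{h_e^{-2}:a\in\Delta_e\}$, with $\max\emptyset=0$. Then $v_a\le W$ and $\sum_av_a\le3H$. For false arcs, $v_a\le h_a^{-2}$.

A successful race deletes an arc of each $\Delta_e$, so the deleted arcs have total weight $\sum v_a\ge H/5$. An arc deleted by an accurate batch of scale $s$ is false and has received at least $8\cdot4^s\ge2h_a^{-2}\ge2v_a$ duels. Such arcs have total weight at most $3B/2\le H/10$. Success therefore implies $\sum_av_aY_a\ge H/10$.

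Take $\lambda_a=(v_a/W)\ln(1/\delta)$. By convexity, $\delta(e^{\lambda_a}-1)\le v_a/W$. By (9) and Markov's inequality, the probability of success is at most
$$\exp\Big(\frac{3H}W-\frac H{10W}\ln\frac1\delta\Big)\le\delta^{H/(20W)}.\qquad∎$$

### D.3 Proof of Lemma 7.2

Put $g=g(\mathbf Q)$ and $r=r(g)$. Fix a violation $\Delta$ with all margins at least $g$. Let $Z$ be the total size of the opened screening batches of scale at most $r$.

An accurate batch of scale at least $r(h_e)$ decides the pair $e$. For $s\le r$, this pair therefore opens scale $s$ with probability at most
$$16^{-(s-r(h_e))^+}=16^{-(s-r(\max\{h_e,g\}))^+}.$$
Lemma D.1, applied with $\Gamma(\mathbf Q)$, gives $\mathbb EZ\le CH(1+\mathrm{Ent}+\ln(B/H))$.

Condition on the screening, and give every kept arc an infinite sequence of fresh outcomes. Let $\tau_a\le\infty$ be the number of these outcomes after which its checks would discard it. An arc with label $s$ has three properties.

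1. *We have $\mathbb E[\tau_a\mathbf 1\{\tau_a<\infty\}]\le C4^s$.* To be discarded at check $k\ge2$, the arc must pass check $k-1$ and fail check $k$. Since $\theta_{k-1}-\theta_k\ge2^{-s-3}/k^2$, one of these two events, determined by $\mu_a$, requires a deviation of at least $2^{-s-4}/k^2$. Its probability is at most $\exp(-2^8(k-1)^5/k^4)\le e^{-8k}$. The first $k$ checks use at most $2^{15}k^64^s$ duels, and summing over $k$ gives the bound.
2. *If $\mu_a>2^{-s-1}$, then $\mathbb P(\tau_a<\infty)<1/1000$.* All thresholds are at most $2^{-s-2}$, so check $k$ fails with probability at most $e^{-8k}$.
3. *If $\mu_a<2^{-s-3}$, then $\tau_a<\infty$ almost surely.* The probability of passing check $k$ tends to zero.

If $Z<3B$, the budget does not interrupt the screening before the end of scale $r$. Suppose also that all batches on the three pairs of $\Delta$ are accurate. Then each arc $a\in\Delta$ is kept, with a label $s\le r$ such that $\mu_a>2^{-s-1}$.

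By (9) and property 2, outside an event of probability $\mathbb EZ/(3B)+0.033$, all arcs of $\Delta$ are kept, have labels at most $r$, and are never discarded. In that case, step 3 of Find could run for all $B$ steps and would use only labels at most $r$.

Of these steps, at most $U=\sum_a\tau_a\mathbf 1\{\tau_a<\infty\}$ involve an arc with finite $\tau_a$, where the sum is over labels at most $r$. A label $s$ stems from a batch of size at least $4^s$, so property 1 gives $\mathbb EU\le C\,\mathbb EZ$. By property 3, in every other step all three margins are almost surely at least $2^{-r-3}\ge g/16$.

Since $u$ is independent and uniform, the total failure probability is at most $0.033+C\,\mathbb EZ/B$. This is at most $1/8$ once $B$ exceeds a sufficiently large constant multiple of $\Psi_1(\Gamma(\mathbf Q))$. ∎

### D.4 Proof of Theorem 7.3

*Errors.* Under WST, every triangle contains a false arc. By Hoeffding's inequality, stage $t$ rejects with probability at most $\alpha/(2t^2)$, and these probabilities sum to less than $\alpha$.

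Now let $\mathbf Q$ violate WST. Each value of $\ell$ is used for at most one second race. By Lemma 7.1(a), the acceptance probability is at most $\sum_{\ell\ge1}3\beta2^{-\ell-3}<\beta$.

*A doubling bound.* A stage uses at most $15B$ duels. Suppose each stage with $B\ge B^*\ge1$ stops with conditional probability at least $3/4$. Then $\mathbb ET\le CB^*$, because $\sum_j2^j4^{-j}<\infty$. Below, $H,W,\mathrm{Ent}$ and $\Psi$ refer to $\Gamma(\mathbf Q)$.

*Cost under a violation.* Here $W=g^{-2}$ with $g=g(\mathbf Q)$. Let
$$B\ge B^*=C\big(\Psi_1+W\ln(1/\alpha)+W\ln\ln W\big).$$
By (5) and $t=\log_2B$, the rejection threshold is below $g/32$. A triangle as in Lemma 7.2 then causes rejection with probability at least $1-3e^{-Bg^2/512}\ge7/8$. The stage stops with probability at least $(7/8)^2>3/4$, and the doubling bound applies.

*Cost under WST.* Consider the execution in which all instructions to stop are ignored. Put $t_0=\max\{0,\lfloor\log_2(H/15)\rfloor\}$, and let $\ell_0$ be the value of $\ell$ after stage $t_0$, with $\ell_0=1$ if $t_0=0$. The real algorithm stops no later than the first stage after $t_0$ in which both races succeed. Set
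$$k=\big\lceil90+30(W/H)\ln(t_0+1)\big\rceil .$$

If $t\le t_0$ and $\ell\ge k$, Lemma 7.1(c) bounds the conditional probability of a successful rehearsal by $2^{-kH/(20W)}\le1/(t_0+1)$. Hence $\mathbb E\ell_0\le k+1$. By (5) and $W\ln(H/W)\le H$,
$$H\,\mathbb E\ell_0\le C(H+W\ln\ln H)\le C(H+W\ln\ln W).\tag{10}$$

In a later stage, $\ell\le\ell_0+t-t_0\le\ell_0+\log_2(30B/H)$. By Lemma 7.1(b), each race of that stage fails with conditional probability at most $1/8$, provided that
$$B\ge B^*=CH\big(\ln(1/\beta)+\ell_0+\mathrm{Ent}\big).$$
Apply the doubling bound conditionally on the first $t_0$ stages, and then use (10). This gives $\mathbb ET\le C(\Psi_{\ln(1/\beta)}+W\ln\ln W)$.

Both expectations are finite, so the algorithm stops almost surely. Finally, if $\mathbf Q\in\mathcal Q_m[\Gamma]$, there is an injection from $\Gamma(\mathbf Q)$ to $\Gamma$ that increases no value. Lemma A.1(a) and $W(\Gamma(\mathbf Q))\le W(\Gamma)$ give the last assertion. ∎
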